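# Selecting a Match Selfishly: Delay Cascades in Steady-State Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

How much do agents lose when each decides selfishly whether to accept a proposed match? We study the market of Agarwal, Cole and Tao, in which agents have common values, live for $T$ steps, and receive random proposals. For uniformly distributed values, they showed that agents following a prescribed strategy lose a $\Theta(1/\sqrt T)$ fraction of their utility.

We consider steady-state equilibria in reservation strategies, in the continuum version of this market. Men and women arrive at equal rates but may have different value distributions, with $K$ types in total. For $K\ge 6$ we show that the worst-case fraction lost is $T^{-1/(K-2)}$, up to polylogarithmic factors, provided $K\le(\ln T)/4$. The upper bound holds for every such equilibrium of every market. The lower bound holds for every such equilibrium of one explicit market, which depends on $K$ and $T$. In contrast, cooperating agents can always lose just $O(K/T)$. With logarithmically many types, even the best equilibrium can lose a $1/\mathrm{polylog}(T)$ fraction.

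The cause is a cascade of delays. A few rare agents grow old while searching. This makes it worthwhile for a larger group to wait for them, and for a still larger group to wait for that one.

## 1 Introduction

If agents see a great many proposals during their lives, will they match promptly and well? One would expect so. Each proposal takes a tiny fraction of a lifetime, and if there are only a few kinds of agent, most agents should soon meet a suitable partner.

Agarwal, Cole and Tao [ACT21] made this question quantitative. In their market an agent lives for $T$ steps and receives at most one random proposal per step. A match yields the partner's value multiplied by the time the two have left together. For uniformly distributed values and a large population, they proved that a loss of order $1/\sqrt T$, relative to lifetime utility, is unavoidable, and they designed a strategy that attains it. That strategy is prescribed to the agents and is not claimed to be in their individual interest.

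This leaves the following question.

> How large is the loss when the agents choose their own decision rules?

We answer it, up to polylogarithmic factors, for steady states of the continuum market with $K$ types, where a type is a gender together with a value. For $6\le K\le(\ln T)/4$, the worst-case loss is $T^{-1/(K-2)}$, whereas cooperation achieves $O(K/T)$. Six types already force a loss of about $T^{-1/4}$, and each further type makes the exponent worse. Thus no polynomial rate holds uniformly over value distributions. Choosing a better steady-state equilibrium does not help, for the lower bound applies to all of them.

The effect comes from a distinctive feature of this market: a match lasts only as long as the older partner lives. An old agent is therefore indifferent to the age of anyone younger. Once some desirable agents are old, the agents just below them can compete for them without being penalized for age. Most of these competitors fail, and they become the old, desirable agents for the next group. The delay stays about the same from one group to the next, while the number of agents who suffer it grows geometrically.

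Unlike [ACT21], we treat a continuum population in steady state, as is usual in the equilibrium literature. Our lower bound uses different value distributions for men and women, so it says nothing about the uniform market. The results are asymptotic, and we have not optimized the powers of $\ln T$, which are large.

**Roadmap.** Section 2 defines the model and Section 3 states the results. Section 4 reduces bounds on the loss to bounds on the population. Sections 5 and 6 prove the lower and upper bounds, and Section 7 lists open problems. Three short proofs are deferred to the appendix.

### 1.1 Related Work

Steady-state search with common values and non-transferable utility has been studied extensively; see Burdett and Coles [BC97] and Smith [Smi06]. Agents in these models do not age. Alpern, Katrantzi and Ramsey [AKR13] study steady states in which lifetimes are finite and preferences are based on age. Eriksson, Sjöstrand and Strimling [ESS07] obtain a square-root law for a two-sided secretary problem.

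Closest to our question is the work on vanishing search frictions. Adachi [Ada03] showed that equilibria approach stable matchings when matched agents are replaced by clones. With fixed arrival rates, Lauermann and Nöldeke [LN14] showed that convergence is guaranteed exactly when the stable matching is unique. These are limit theorems for a fixed market. We bound the rate of convergence uniformly over markets with a given number of types, and find it slow even though preferences are common. Immorlica, Lucier, Manshadi and Wei [ILMW21] obtain approximately optimal equilibrium welfare when a platform controls who meets whom.

It is well known that selfish agents queue too much for a scarce prize. Naor [Nao69] showed this for a single queue, and Baccara, Lee and Yariv [BLY20] showed it for dynamic matching. Hassin [Has85] observed that serving the newest arrival first removes the inefficiency. These ideas underlie our intuition: a young agent favors recent arrivals, whereas an old one does not. To our knowledge, the propagation of such queues from type to type, and the resulting exponent, are new.

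## 2 The Model

A *market* has $K$ types. Type $i$ has a gender, a value $v_i\in[1,2]$, and an arrival rate $\lambda_i>0$. Types of the same gender have distinct values, and the rates of each gender sum to $1$. An agent is in the pool at ages $0,1,\dots,T-1$, unless it matches earlier. We use *flow* to mean mass per time step.

Let $r(a)=1-a/T$. An agent of age $a$ who matches with a type $j$ agent of age $b$ obtains utility
$$v_j\,r(\max\{a,b\}).$$
An agent who never matches obtains $0$. This is the utility in [ACT21] divided by $T^2$.

Let $S_i(a)$ be the mass of type $i$ agents of age $a$. The *population* $P$ is the larger of the total masses of men and of women; thus $P\ge1$. At each step an agent is paired with a type $j$ agent of age $b$, of the opposite gender, with probability $S_j(b)/P$. They match and leave if both accept. The masses form a *steady state* if $S_i(0)=\lambda_i$ and $S_i(a+1)$ is the part of $S_i(a)$ that remains unmatched.

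**Equilibrium.** Agents use reservation strategies. A type $i$ agent of age $a$ accepts a proposal of utility $u$ with a probability $\alpha_{i,a}(u)$, so proposals of equal utility are treated alike. An *offer* is a proposal that the other party accepts. An agent of type $i$ and age $a$ receives an offer from type $j$ and age $b$ with probability
$$\rho_{i,a}(j,b)=\frac{S_j(b)}{P}\,\alpha_{j,b}\big(v_i\,r(\max\{a,b\})\big).$$
Its optimal expected utility satisfies $V_i(T)=0$ and
$$V_i(a)=V_i(a+1)+\sum_{j,b}\rho_{i,a}(j,b)\,\big(v_j\,r(\max\{a,b\})-V_i(a+1)\big)^+ .\tag{1}$$
In particular, $V_i$ is non-increasing. An *equilibrium* is a steady state in which $\alpha_{i,a}(u)=1$ whenever $u>V_i(a+1)$, and $\alpha_{i,a}(u)=0$ whenever $u<V_i(a+1)$. Then $V_i(a)$ is the mean utility of the type $i$ agents who reach age $a$.

**The loss.** When the two distributions differ, the natural baseline is to match agents assortatively on arrival. Let $x(z)$ and $y(z)$, for $z\in[0,1]$, be the quantile functions of the men's and women's values. In the baseline, the man of rank $z$ obtains $y(z)$ and the woman of rank $z$ obtains $x(z)$.

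In a steady state, equal flows of men and women leave unmatched. Pair these agents off, so that all the departures form a unit flow of couples. For a couple, let $x$ and $y$ be the man's and the woman's values. Let $D$ be the older partner's age when they match, with $D=T$ for an unmatched couple. The *loss* is
$$\inf\ \tfrac12\,E\Big[\big(y(z)-y\,r(D)\big)^++\big(x(z)-x\,r(D)\big)^+\Big],$$
where the infimum is over assignments of ranks $z$ to couples such that $z$ is uniform on $[0,1]$. The loss is at most $2$. When the two distributions coincide, this loss and the normalized average loss of [ACT21] are both $\Theta(E|x-y|+E[D]/T)$.

## 3 Results

Throughout, $T$ exceeds a sufficiently large absolute constant, and "equilibrium" has the meaning given in Section 2.

**Theorem 3.1.** *Suppose $6\le K\le(\ln T)/4$. There is a market with $K$ types in which every equilibrium has loss at least $T^{-1/(K-2)}/(\ln T)^{31}$.*

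The values in this market are multiples of $1/T$, as in [ACT21]. The bound also holds for the amount by which the average utility falls short of the baseline average, so it does not depend on the details of our definition of loss.

The exponent is the right one.

**Theorem 3.2.** *Suppose $K\ge3$. In every market with $K$ types, every equilibrium has loss at most $(\ln T)^{24}\,T^{-1/(K-2)}$.*

Random search by itself costs far less.

**Theorem 3.3.** *Every market with $K$ types has a strategy profile, not necessarily in reservation strategies, with a steady state whose loss is at most $4K/T$.*

Taking $K=\lfloor(\ln T)/4\rfloor$ gives $T^{1/(K-2)}=O(1)$, and hence the following.

**Corollary 3.4.** *There is a market with $O(\log T)$ types in which cooperating agents lose at most $(\ln T)/T$, while every equilibrium loses at least $(\ln T)^{-32}$.*

So the price of stability over steady states, measured by loss, can be as large as $T/\mathrm{polylog}(T)$.

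## 4 Preliminaries

We write $L=\ln T$. Lemmas 4.1 and 4.2, and Theorem 3.3, are proved in Appendix A.

**Lemma 4.1.** *Every market has an equilibrium.*

**Lemma 4.2.** *If $K\le L$, the loss of an equilibrium lies between $(P-1)/T$ and $L^8P/T$.*

It therefore suffices to bound the population. We will repeatedly use the following observation.

**Lemma 4.3.** *Suppose that at each of the ages $a,\dots,a+t-1$, a type $i$ agent receives an offer of utility at least $u$ with probability at least $10L/t$. Then $V_i(a)>u-1/T$.*

*Proof.* Accepting the first such offer yields at least $u(1-e^{-10L})$, and $u\le2$. ∎

## 5 Lower Bound on the Loss in Every Equilibrium

The types in our market form a chain. They alternate in gender and decrease in value, and each, apart from the last, is about $R$ times as common as the one before. Only about a $1/R$ fraction of type $k$ can match with type $k-1$. The rest must settle for type $k+1$.

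The intuition is as follows. Suppose type $k-1$ agents settle at about age $A$. Then a type $k$ agent younger than $A$ obtains one of them with probability about $1/(RA)$ per step, while a step of waiting costs about $1/T$. If $RA\ll T$, type $k$ agents also settle at about age $A$. To start the process, types $1$ and $2$ must be rare enough to need about $A$ steps to meet, which requires $R^{K-3}\approx A$. The two conditions give $A\approx T^{1-1/(K-2)}$.

The main task is to rule out other behavior. Rare types might give up on finding one another, or agents might become too old to be worth waiting for.

### 5.1 The Market

Let
$$R=(T/L^{20})^{1/(K-2)},\qquad A=R^{K-3}.$$
As $K\le L/4$, we have $R\ge32$. Let $f_1,\dots,f_{K-1}$ be a geometric sequence with ratio $R$ and sum $1$, and let $f_0=f_K=0$. For $1\le k\le K$, type $k$ is female if $k$ is odd and male otherwise, and
$$\lambda_k=f_{k-1}+f_k,\qquad v_k=2-k\lfloor T/K\rfloor/T .$$
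The rates of each gender sum to $1$. Consecutive values of one gender differ by $d=2\lfloor T/K\rfloor/T\ge4/L$. In addition,
$$\lambda_{k+1}\le2R\lambda_k,\qquad \frac1{2A}\le\lambda_2\le\frac2A,\qquad \lambda_{K-2}\ge\frac1{2R},\qquad \lambda_{K-1},\lambda_K\ge0.96 .$$
A type $k$ agent matches *upward* if its partner has a smaller index, and *downward* otherwise.

Fix an equilibrium. We will show that $P\ge A/L^{10}$. As $A\ge T^{1-1/(K-2)}/L^{20}$, Theorem 3.1 then follows from Lemma 4.2. For a contradiction, **assume for the rest of this section that $P<A/L^{10}$.**

Define the time scales
$$\tau=\sqrt{P/\lambda_2},\quad \omega=\lfloor\tau/L^3\rfloor,\quad \theta=\lceil L^5\tau\rceil,\quad B=2K\theta,\quad H=\frac T{2L}.$$
Since $PA/2\le\tau^2\le2PA$, the assumption gives
$$\tau\ge T^{1/4},\qquad R\tau\le T/L^{20},\qquad P\le\omega/L,\qquad B\le L^6\tau<H/4.\tag{2}$$
For $k\le K-2$, let $\tau_k=\sqrt{P/\lambda_{k+1}}=\tau R^{-(k-1)/2}$, and note that $\tau_k\ge1$. Note also that $v\,r(a)\ge v-1/L$ for any value $v$ and any $a\le H$.

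**Lemma 5.1.** *Let $2\le k\le K-1$. The flow of type $k$ agents who match upward is at most $\lambda_k/31$. A type $k$ agent accepts a type $k-1$ agent whenever both are of age at most $H$, and the resulting utility exceeds $V_k(0)$ by at least $1/L$.*

*Proof.* For $l\le K-2$, types $l,l-2,\dots$ have total rate $f_1+\dots+f_l\le f_{l+1}/31$. Taking $l=k-1$ gives the first claim. Taking $l=k-1,k-3,\dots$ in turn gives
$$V_k(0)\le v_{k+1}+\frac d{31}\big(1+R^{-2}+R^{-4}+\cdots\big)\le v_{k-1}-\frac d2\le v_{k-1}-\frac2L .$$
The match in question has utility at least $v_{k-1}-1/L$. ∎

### 5.2 Every Type Can Be Found

Let $M_k(t)$ be the mass of type $k$ agents younger than $t$. Let $t_k$ be the least positive integer $t$ with $t\,M_k(t)\ge10LP$. By Lemmas 4.3 and 5.1,
$$V_k(a)>v_{k+1}\,r(a+t_{k+1})\qquad\text{if }k\le K-2\text{ and }a+t_{k+1}\le H.\tag{3}$$

Let $\beta_k(a)=\alpha_{k,a}(v_{k+1}r(a))$. A type $k$ agent of age $a$ accepts a type $k+1$ agent of age at most $a$ with probability exactly $\beta_k(a)$. It accepts an older one with probability at most $\beta_k(a)$.

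**Lemma 5.2.** *Suppose $k\le K-2$, $t_{k+1}\le H/2$, and $a+1\le H/2$. A type $k$ agent of age $a$ matches downward in the current step with probability at most $\beta_k(a)(L\tau_k+a)/\tau_k^2$.*

*Proof.* Write $t=t_{k+1}$. By (3), $V_k(a+1)>v_{k+1}r(a+1+t)\ge v_{k+1}-1/L$. So the only downward partners the agent accepts are of type $k+1$ and age at most $a+t$. Their mass is at most $M_{k+1}(t-1)+\lambda_{k+1}(a+2)$. By the minimality of $t$,
$$M_{k+1}(t-1)^2\le\lambda_{k+1}(t-1)M_{k+1}(t-1)\le10LP\lambda_{k+1}.$$
Hence the probability is at most $\beta_k(a)\big(\sqrt{10L}\,\tau_k+a+2\big)/\tau_k^2$. As $\tau_k\ge1$, the result follows. ∎

Define $a_k=(2K-k)\omega$. We will show that at least half of type $k$ reaches this age, for each $k\le K-2$. Note that $\omega\le a_k\le\tau/(2L^2)$.

**Lemma 5.3.** *We have $t_k\le H/2$ for $k\le K-1$, and $t_k\le\theta$ for $3\le k\le K-1$. Also, $S_1(a_1)\ge\lambda_1/2$.*

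*Proof.* As $M_{K-1}(1)\ge1/2$, we have $t_{K-1}\le\lceil20LP\rceil\le\theta$. We continue by downward induction on $k$.

Let $k\le K-2$ and $n=\lceil\tau_k/(8L)\rceil$. By Lemma 5.2, at each of its first $n-1$ steps a type $k$ agent matches downward with probability at most $2L/\tau_k$. These matches have total flow at most $\lambda_k/4$. Together with Lemma 5.1, this gives $S_k(n-1)\ge\lambda_k/2$. Therefore
$$M_k(n)\ge\frac{\lambda_k\tau_k}{16L}\ge\frac{P}{32LR\tau_k},$$
and so $t_k\le L^3R\tau_k$. By (2) this is at most $H/2$. For $k\ge3$ it is at most $\theta$, since then $R\tau_k\le\tau$. Finally, for $k=1$ we have $a_1\le n-1$. ∎

### 5.3 The Cascade

We first bound the ages from above. The hypothesis on $t_2$ will be established in Lemma 5.5.

**Lemma 5.4.** *Suppose $t_2\le\theta$. Then the following hold for every $k\le K-2$.*

1. *$\beta_k(a)=1$ for all $a\ge(2k-1)\theta$.*
2. *$S_k(2k\theta)\le T^{-10}$.*
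3. *A type $k$ agent younger than $2k\theta$ accepts no downward partner other than a type $k+1$ agent younger than $(2k+1)\theta$.*

*Proof.* We use induction on $k$. Let $a\ge(2k-1)\theta$. By clauses 2 and 3 for smaller indices, from age $a$ onward a type $k$ agent receives an upward offer with probability at most $KT^{-9}$ per step. Hence
$$V_k(a+1)\le v_{k+1}r(a+1)+2KT^{-8}<v_{k+1}r(a),$$
which gives clause 1.

We have $t_{k+1}\le\theta$, by the hypothesis and Lemma 5.3. At the ages in $[(2k-1)\theta,2k\theta)$, the agent matches with any type $k+1$ agent younger than $\theta$ that it meets. Such a meeting has probability at least $10L/\theta$ per step, which gives clause 2.

For $a<2k\theta$, (3) gives $V_k(a+1)\ge V_k(2k\theta)>v_{k+1}r((2k+1)\theta)\ge v_{k+1}-1/L$. This gives clause 3. ∎

The next lemma passes the delay down the chain.

**Lemma 5.5.** *We have $t_2\le\theta$. In addition, the following hold for every $k\le K-2$.*

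1. *$S_k(a_k)\ge\lambda_k/2$.*
2. *At every age $a\le a_k$, a type $k+1$ agent receives an offer from a type $k$ agent of age at most $H$ with probability at least $L^{13}/T$. Consequently,*
$$V_{k+1}(a)-V_{k+1}(a+1)\ge L^{12}/T.\tag{4}$$

*Proof.* Lemma 5.3 gives clause 1 for $k=1$. Observe also that clause 1 for $k=2$ implies $t_2\le\theta$, because it gives
$$\theta M_2(\theta)\ge\theta\omega\lambda_2/2\ge L^2P/4 .$$

*Clause 1 for indices up to $k$ implies clause 2 for $k$.* We have $\beta_k(b)=1$ for $b\ge B$. For $k\ge2$ this follows from the observation and Lemma 5.4. For $k=1$ it holds at every age, as $V_1(b+1)\le v_2r(b+1)$. Let
$$W=\sum_{a_k\le b<2B}S_k(b)\,\beta_k(b).$$
A type $k$ agent who reaches age $a_k$ either matches upward, or matches downward before age $2B$, or reaches age $2B$. We bound the first two flows by Lemmas 5.1 and 5.2. The third is at most $W/B$. Thus
$$\frac{\lambda_k}2\le\frac{\lambda_k}{31}+W\,\frac{L\tau_k+2B}{\tau_k^2}+\frac WB\le\frac{\lambda_k}{31}+\frac{4WB}{\tau_k^2}.$$
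Using (2), we obtain
$$\frac WP\ge\frac{\lambda_k}{16\lambda_{k+1}B}\ge\frac1{32RB}\ge\frac{L^{13}}T .$$
The agents counted in $W$ are of age at least $a_k$, so they treat all type $k+1$ agents of age at most $a_k$ alike. Each of the latter therefore receives an offer from one of them with probability $W/P$. Inequality (4) now follows from (1) and Lemma 5.1.

*Clause 2 for $k\le K-3$ implies clause 1 for $k+1$.* By (3) and Lemma 5.3, $V_{k+1}(a_k)\ge v_{k+2}-4\theta/T$. Summing (4) over the $\omega$ ages in $[a_{k+1},a_k)$ gives
$$V_{k+1}(a_{k+1})\ge v_{k+2}+\frac{\omega L^{12}-4\theta}T>v_{k+2}.$$
So type $k+1$ agents match only upward before age $a_{k+1}$, and Lemma 5.1 completes the proof. ∎

Clause 1 for $k=K-2$ gives $P\ge\omega\lambda_{K-2}/2\ge\tau/(8RL^3)$. As $\tau^2\ge PA/2$ and $K\ge6$, it follows that
$$P\ge\frac{R^{K-5}}{128L^6}\ge T^{1/5}.\tag{5}$$

### 5.4 The Last Two Types

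Write $p=K-1$ and $q=K$. These types need a separate argument, because Lemma 5.1 does not apply to $q$. Conceivably, type $q$ accepts only very young partners, so that type $p$ dare not wait. We rule this out by using the fact that the two types share the cost of their delays.

Call an agent of type $k\le K-2$ a *straggler* if it reaches age $2k\theta$. By Lemma 5.4, stragglers have total flow at most $KT^{-10}$. All other agents of these types match before age $B$. They never accept type $q$, and they accept type $p$ only at ages below $B$.

Let $a^*$ be the least age with $\beta_p(a^*)>0$, which exists as $\beta_p(T-1)=1$. Let $u^*=v_qr(a^*)$. Then
$$V_p(a^*+1)\le u^*.\tag{6}$$
Before age $a^*$, type $p$ matches only upward. So $S_p(a^*)\ge0.9$ by Lemma 5.1, and hence $a^*\le2P$.

Consider the agents of types $p$ and $q$ who match with one another or never match. The *overrun* of such an agent is $D-a^*\ge0$, with $D$ as in Section 2. Let $Z$ be the total overrun of type $p$, weighted by flow. Then $Z\le2P$, since $D$ is at most the total time the partners spend in the pool.

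Equal flows of men and women leave unmatched, so the total overrun of type $q$ differs from $Z$ by at most $KT^{-9}$. As $0.96\le\lambda_q\le1$, this gives
$$V_q(0)\le v_p\,r(a^*+Z)+T^{-8}.$$
Also, $V_q(b+1)\le v_pr(b+1)+T^{-7}$ for every age $b$, since only stragglers can offer more. We use the first bound when the type $p$ agent is at least as old as its proposed partner, and the second otherwise. They show that
$$\text{every type $q$ agent accepts every type $p$ agent of age at most }a^*+Z-1.\tag{7}$$

Let $m=\sum_{a^*\le a\le\omega}S_p(a)$, so that $m\ge0.9$.

**Claim 5.6.** $Z\ge L^2m$.

*Proof.* First suppose $m\ge2$. By (6), the type $p$ agents who reach age $a^*+1$ have mean utility at most $u^*$. Those who do not match upward fall short of $u^*$ by at most $2Z/T$ in total. By Lemma 5.5, a flow of at least $(m-1)L^{13}/T$ do match upward. Unless the partner is a straggler, each of these obtains at least $v_{K-2}-1/L\ge u^*+3/L$. Thus
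$$2Z/T\ge3(m-1)L^{12}/T-T^{-9},$$
and the claim follows.

Now suppose $m<2$. At each step, a type $q$ agent matches with a type $p$ agent of age at most $\omega$ with probability less than $2/P$. All other matches of type $q$ have total flow at most $P/\omega+KT^{-10}\le2/L$. Hence
$$S_q(\lceil3P\rceil)\ge0.96\,(1-2/P)^{\lceil3P\rceil}-2/L\ge e^{-7}.$$
Apart from those who match with stragglers, each of these agents has overrun at least $P$. By (5), $Z\ge e^{-8}P\ge2L^2>L^2m$. ∎

*Proof of Theorem 3.1.* A flow of at least $0.9$ of type $p$ does not match upward. By Markov's inequality, a flow of at most $1/4$ has overrun greater than $4Z$. Let $b=a^*+4Z$, so that $b\le10P\le\omega$. Then the matches between types $p$ and $q$ in which both ages are at most $b$ have flow at least $1/2$.

This flow is at most $mM/P$, where $M$ is the mass of type $q$ agents of age at most $b$. By Claim 5.6,
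$$\frac MP\ge\frac1{2m}\ge\frac{L^2}{2Z}.$$

Let $n=\lfloor Z/2\rfloor$, and note that $Z\ge0.9L^2$. By (7), at each age in $[a^*+n,a^*+2n)$ a type $p$ agent receives an offer of utility at least $v_qr(b)\ge u^*-8Z/T$ with probability at least $10L/n$. By Lemma 4.3, $V_p(a^*+n)\ge u^*-9Z/T$. Applying (4) with $k=K-2$ now yields
$$V_p(a^*+1)\ge u^*+\frac{(n-1)L^{12}-9Z}T>u^*,$$
which contradicts (6). Therefore $P\ge A/L^{10}$. ∎

**Remark.** Delete types $1,\dots,K-3$, reduce $\lambda_{K-2}$ to $f_{K-2}$, and rescale the rates. This removes only an $O(R^{-2})$ fraction of the agents, which is polynomially small for fixed $K$. Yet by Theorem 3.2, every equilibrium of the resulting three-type market has loss at most $L^{24}/T$.

## 6 Upper Bound on the Loss in Every Equilibrium

We now run the cascade backward. If many agents wait and then settle, then some of those waiting must obtain better partners. These partners must themselves be old, for a young one would prefer a younger member of the waiting group. So they too have waited and then settled. Each repetition of this argument finds a new type and shrinks the flow by a bounded factor, and there are only $K$ types.

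If $K>L$, Theorem 3.2 holds because the loss is at most $2$. So assume $3\le K\le L$, and fix any market and equilibrium. Our goal is the following bound on the ages.

**Lemma 6.1.** *For every integer $A$ with $L^4\le A<T$, the flow of either gender that reaches age $A$ is at most $P\,T^{K-3}(L^7/A)^{K-1}$.*

### 6.1 Choosing a Range of Ages

Let $n_{ji}(a)$ be the flow of type $j$ agents who reach age $a$ and go on to match with type $i$. Let $U_j$ be the flow of type $j$ agents who never match. Thus $S_j(a)=U_j+\sum_in_{ji}(a)$. Let $\xi=\lceil A/L^4\rceil$.

**Claim 6.2.** *There are ages $s_0,s_1,s_2,s_3$ in $[0,A]$, with $s_t=s_0+t\xi$, such that for all $j$ and $i$,*
$$n_{ji}(s_0)\le1.1\,n_{ji}(s_3)+T^{-4}.\tag{8}$$

*Proof.* Each term of $\sum_{j,i}\ln(n_{ji}(a)+T^{-4})$ is non-increasing in $a$, and the sum falls by at most $5K^2L\le5L^3$ in total. It falls by more than $\ln1.1$ over any interval of length $3\xi$ for which (8) fails. But $[0,A]$ contains at least $L^4/7$ consecutive intervals of this length. ∎

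Fix these ages. For types of opposite genders, say that $j$ *wants* $i$ if
$$V_j(s_0)<v_i\,r(s_2).$$
Otherwise call the ordered pair $(j,i)$ *reluctant*, and define its *weight* to be $n_{ji}(s_1)+U_j$. The weight is at most $S_j(s_1)$. Set
$$\sigma=\frac{10LP}{\xi^2},\qquad\gamma=\frac{\xi}{5LT}.$$
Note that $\gamma\le1$ and $\sigma\gamma\ge T^{-2}$.

### 6.2 Tracing the Delay Back

**Lemma 6.3.** *Suppose $j$ wants $i$ and $S_j(s_1)\ge\sigma$. Then $(i,j)$ is reluctant, and $n_{ij}(s_1)\ge n_{ji}(s_3)$.*

*Proof.* The type $j$ agents with ages in $[s_0,s_1)$ have mass at least $\xi\sigma$, and they accept every type $i$ agent younger than $s_2$. So at each age in $[s_1,s_2)$, a type $i$ agent receives an offer of utility at least $v_jr(s_2-1)$ with probability at least $10L/\xi$. By Lemma 4.3,
$$V_i(s_0)\ge V_i(s_1)>v_j\,r(s_2).$$
Thus $(i,j)$ is reluctant. Furthermore, no type $i$ agent younger than $s_1$ accepts a type $j$ agent of age at least $s_3$. So every match counted in $n_{ji}(s_3)$ is also counted in $n_{ij}(s_1)$. ∎

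**Lemma 6.4.** *Suppose $(j,i)$ is reluctant and has weight $w\ge T^{-2}$. Then $j$ wants some type $i'$ with $v_{i'}>v_i$ and $n_{ji'}(s_3)\ge\gamma w$.*

*Proof.* Let $V=V_j(s_0)$. Over the type $j$ agents who reach age $s_0$, the flow-weighted sum of the differences between their utilities and $V$ is zero. We split this sum according to the partner's type $h$.

- Suppose $j$ does not want $h$, so that $v_hr(s_2)\le V$. A match at age $s_3$ or later yields at most $V-\xi/T$, and an earlier one yields at most $V+4\xi/T$. By (8), these matches contribute at most $(\xi/T)\big(-0.6\,n_{jh}(s_3)+4T^{-4}\big)$.
- Suppose $j$ wants $h$. By (8), these matches contribute at most $2n_{jh}(s_0)\le2.2\,n_{jh}(s_3)+2T^{-4}$.
- The unmatched agents contribute $-U_jV$. This is at most $-U_j\xi/T$, as $V\ge v_ir(s_2)\ge\xi/T$.

Adding these contributions, and using (8) once more, gives
$$2.2\sum_{h:\ j\text{ wants }h}n_{jh}(s_3)\ \ge\ \frac\xi T\big(0.6\,n_{ji}(s_3)+U_j\big)-4KT^{-4}\ \ge\ \frac{\xi w}{2T}-5KT^{-4}.$$
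As $\xi w/T\ge T^{-3}$, some wanted type $i'$ has $n_{ji'}(s_3)\ge\xi w/(5KT)\ge\gamma w$. Since $j$ wants $i'$ but not $i$, we have $v_{i'}>v_i$. ∎

**Lemma 6.5.** *Every reluctant pair has weight less than $\sigma\gamma^{-(K-3)}$.*

*Proof.* Suppose that $(i_2,i_1)$ is a counterexample. We construct types $i_3,\dots,i_K$ such that each pair $(i_t,i_{t-1})$ is reluctant, with weight at least $\sigma\gamma^{-(K-1-t)}$.

For $t\le K-1$ this weight is at least $\sigma$, so $S_{i_t}(s_1)\ge\sigma$. Lemma 6.4 supplies a type $i_{t+1}$ that $i_t$ wants, with $v_{i_{t+1}}>v_{i_{t-1}}$. By Lemma 6.3, $(i_{t+1},i_t)$ is reluctant, with at least $\gamma$ times the previous weight.

The last pair $(i_K,i_{K-1})$ has weight at least $\sigma\gamma\ge T^{-2}$, so Lemma 6.4 supplies one more type $i_{K+1}$. The types $i_1,\dots,i_{K+1}$ alternate in gender, and within each gender their values strictly increase. Hence they are all distinct, which is impossible. ∎

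### 6.3 Bounding the Population

*Proof of Lemma 6.1.* Let $F$ be the flow in question, and suppose that $F\ge K^3\sigma\gamma^{-(K-3)}$. Some type $j$ has $S_j(s_3)\ge F/K\ge\sigma$. So either $n_{ji}(s_3)\ge F/K^2$ for some $i$, or $U_j\ge F/K^2$. In the second case choose $i$ of the opposite gender with $U_i\ge F/K^3$, which is possible because equal flows of men and women leave unmatched.

If $j$ does not want $i$, then $(j,i)$ is reluctant with weight at least $F/K^2$. If $j$ wants $i$, then by Lemma 6.3, $(i,j)$ is reluctant with weight at least $n_{ji}(s_3)+U_i\ge F/K^3$. Both alternatives contradict Lemma 6.5. Therefore
$$F<K^3\sigma\gamma^{-(K-3)}\le\frac{10L^4P\,(5LT)^{K-3}}{\xi^{K-1}}\le P\,T^{K-3}\Big(\frac{L^7}A\Big)^{K-1}.\qquad∎$$

*Proof of Theorem 3.2.* Let $A_0=\lceil L^{15}T^{1-1/(K-2)}\rceil$. For each gender, the mass at any one age is at most $1$. Summing the bound of Lemma 6.1 over the ages $A>A_0$ gives
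$$P\le A_0+1+\frac{P\,T^{K-3}L^{7(K-1)}}{A_0^{K-2}}\le A_0+1+P\,L^{23-8K}\le A_0+1+\frac PL .$$
Hence $P\le L^{16}\,T^{1-1/(K-2)}$, and Lemma 4.2 completes the proof. ∎

## 7 Open Problems

- Theorem 3.2 is vacuous when there are many types. Does the equilibrium loss tend to zero uniformly over all value distributions? By Corollary 3.4, the rate would be at best inverse polylogarithmic.
- Do the same exponents hold for non-stationary equilibria, or for the finite populations of [ACT21]? We have also left open the lower bound for $K=4$ and $K=5$.
- The cascade relies on old agents being indifferent among many potential partners. How large must idiosyncratic preferences be in order to stop it? Can a platform that observes only ages stop it by changing the proposals?

## A Deferred Proofs from Sections 3 and 4

*Proof of Lemma 4.1.* Only finitely many utilities can occur. So the pairs $(S,\alpha)$ with $S_i(0)=\lambda_i$ and $0\le S_i(a)\le\lambda_i$ form a compact convex subset of a Euclidean space. On this set $P\ge1$, so the match probabilities and the values (1) are continuous.

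Map $(S,\alpha)$ to the set of pairs $(S',\alpha')$ defined as follows. The mass $S'_i(a)$ is $\lambda_i$ times the probability of reaching age $a$ under these match probabilities. The strategy $\alpha'$ satisfies the equilibrium conditions with respect to these values. This correspondence has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which is an equilibrium. ∎

*Proof of Lemma 4.2.* The mass of each gender equals the mean number of steps its members spend in the pool. Hence
$$P-1\le E[D]\le2P.\tag{9}$$
Dropping the positive parts in the definition of the loss leaves the shortfall in average utility, $E[(x+y)D]/(2T)$. This is at least $(P-1)/T$, which proves the lower bound. In the other direction, any assignment of ranks gives
$$\text{loss}\le\tfrac12E|x-x(z)|+\tfrac12E|y-y(z)|+4P/T.\tag{10}$$

Group the couples into at most $K^2$ classes, according to the man's and the woman's types. Say that classes $(i,j')$ and $(i',j)$ *cross* if $v_i>v_{i'}$ and $v_j>v_{j'}$. Let $\Delta$ be the smaller of these two differences, and let $f$ be the smaller of the two flows. We claim that
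$$f\Delta\le1000LP/T.\tag{11}$$

Suppose not. Then $\Delta T>1000L$. Let $t=\lfloor\Delta T/8\rfloor\ge\Delta T/9$. The flow of either gender that reaches age $t$ is at most $P/t\le f/2$. So a flow of at least $f/2$ of type $i$ matches with type $j'$ before age $t$. The type $i$ agents at the ages at which these matches occur have mass at least $f/2$, and their reservation utilities are at most $v_{j'}$.

These agents accept every type $j$ agent younger than $2t$, since $v_jr(2t)\ge v_j-\Delta/2$. As $f/(2P)\ge10L/t$, Lemma 4.3 gives $V_j(t)>v_i-\Delta/2-1/T>v_{i'}$. Thus type $j$ rejects type $i'$ before age $t$, and class $(i',j)$ has flow at most $f/2$. This contradiction proves (11).

Now assign ranks in increasing order of $x+y$. For a threshold $c$, the ranks with $x(z)>c$ form a final segment of $[0,1]$. The flow of couples before this segment with $x>c$ equals the flow of couples in it with $x\le c$. Call this flow $e(c)$.

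If $e(c)>0$, each of these two groups has a class of flow at least $e(c)/K^2$. Let their values be $(x_1,y_1)$ and $(x_2,y_2)$ respectively. Then $x_2\le c<x_1$ and $y_2-y_1\ge x_1-x_2$. So the classes cross, with $\Delta=x_1-x_2$, and $c$ lies in an interval of length $\Delta$ determined by them. Summing (11) over the at most $K^4$ crossing pairs gives
$$E|x-x(z)|=2\int e(c)\,dc\le2000K^6LP/T.$$
The same bound holds for $y$. As $K\le L$, (10) completes the proof. ∎

*Proof of Theorem 3.3.* The assortative baseline uses fewer than $K$ pairs of types. Let $g_e$ be the flow of pair $e$. Each arriving agent privately picks one of the pairs containing its type, with probability proportional to $g_e$, and accepts only the other type in that pair. Two agents who meet then match exactly when they picked the same pair.

By Brouwer's theorem there are numbers $m_e\in[g_e,Tg_e]$ satisfying
$$m_e=g_e\sum_{a<T}(1-m_e/P)^a,\qquad P=\sum_em_e .$$
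These describe a steady state in which pair $e$ has mass $m_e$ of each gender. Its flow of matches is $m_e^2/P\le g_e$. By the Cauchy–Schwarz inequality, $P\le\sum_e\sqrt{Pg_e}\le\sqrt{PK}$, and so $P\le K$.

Pair off the unmatched agents within each pair $e$. The couples then have exactly the baseline distribution of values. Inequalities (9) and (10) hold in any steady state, so the loss is at most $4P/T\le4K/T$. ∎
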